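\documentclass{svjour3}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\CC{{\mathcal{C}}}
\def\OPT{{\mathrm{OPT}}}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\square$\vskip 0.3cm}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Clustering a 2d Pareto front with free centers: interval clusters up to exponent 2, hardness beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clustering a 2d Pareto front with free centers}
\institute{}
\journalname{Preprint}
\maketitle

\begin{abstract}
This paper studies the clustering of a two-dimensional Pareto front when the $K$ centers may lie anywhere in the plane, each point paying the $\alpha$-th power of its Euclidean distance to the closest center. With centers taken among the points, the problem is known to be polynomial for every $\alpha$. With free centers, its complexity is shown to change at $\alpha=2$.
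For $0<\alpha\leqslant 2$, some optimal clustering consists of intervals of the front. For rational $\alpha\in[1,2]$, which includes the continuous k-median (multi-source Weber) problem, dynamic programming then reaches a relative accuracy $\varepsilon$ in time polynomial in the input length $L$ and in $\log(1/\varepsilon)$.
For every fixed rational $\alpha>2$, the problem is NP-hard when the points have weights written in binary. With unit weights, it is W[1]-hard for the parameter $K$. It then has neither a polynomial algorithm nor a fully polynomial approximation scheme unless FPT $=$ W[1], and no $f(K)L^{o(\sqrt K)}$ algorithm under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A bi-objective optimization problem usually has many more non-dominated solutions than a decision maker can examine. Clustering summarizes the resulting Pareto front (PF) by $K$ groups and their centers. The usual clustering problems are NP-hard in the plane, but a two-dimensional (2d) PF is totally ordered. One may therefore hope that it can be clustered like a line, by Dynamic Programming (DP) over intervals.

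Dupin, Nielsen and Talbi confirmed this for centers chosen among the points \cite{DNT}. Their algorithm minimizes the sum of the $\alpha$-th powers of the distances in $O(N^3)$ time for $N$ points, whatever the exponent $\alpha>0$. They also solved the unweighted p-center problem, which is the limit $\alpha\to\infty$, with discrete centers and with free centers \cite{DNTcenter}. Sum objectives with free centers were left open. For k-means ($\alpha=2$), the optimality of their DP rests on a conjecture \cite{DNTmeans}. The family also contains the continuous k-median problem ($\alpha=1$), called the multi-source Weber problem in location theory.

This paper classifies the problem with free centers for all rational $\alpha\geqslant1$. Unlike the discrete case, the answer depends on the exponent.
\begin{itemize}
\item For $0<\alpha\leqslant2$, and more generally for concave nondecreasing functions of the squared distance, interval clusters are optimal (Theorem~\ref{thInterval}). For rational $\alpha\in[1,2]$, the problem is solvable to relative accuracy $\varepsilon$ in time polynomial in the input length and in $\log(1/\varepsilon)$ (Theorem~\ref{thAlgo}).
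\item For every rational $\alpha>2$, the problem is NP-hard with weights in binary. With unit weights it is W[1]-hard, and even a running time polynomial in the input length and in $1/\varepsilon$ would imply FPT $=$ W[1] (Theorem~\ref{thHard}).
\end{itemize}
The second statement is the main result. It shows that the order of a 2d PF is not enough to make center-based clustering tractable, although the hard exponents lie between two tractable cases, $\alpha=2$ and $\alpha=\infty$. The reason is that for $\alpha>2$, optimal clusters can be nested around a corner of the front to any depth. Their centers leave the front. We arrange them so that their Voronoi cells are adjacent like the vertices of a large grid, and so that the front meets all the corresponding cell boundaries.

Section 2 defines the problem, and section 3 reviews related work. Section 4 proves the interval property, and section 5 derives the DP algorithm. Section 6 constructs the hard fronts, and section 7 draws the complexity consequences. Section 8 concludes with open questions.

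\section{Problem statement and notation}

A 2d PF is a finite subset $E=\{x_1,\dots,x_N\}$ of $\RR^2$ that can be indexed with the first objective strictly increasing and the second one strictly decreasing. Changing the sign of the second objective preserves distances. We do so throughout, so that \emph{both coordinates of $x_i$ increase strictly with $i$}. A sequence whose coordinates are only nondecreasing is called a \emph{weak front}. We write $\ii{i}{j}=\{i,\dots,j\}$, and the \emph{intervals} of $E$ are the sets $\CC_{i,j}=\{x_i,\dots,x_j\}$.

Each point $x_i$ has a weight $w_i>0$. The Euclidean norm is $\|\cdot\|$, and $D(x,c)=\|x-c\|^\alpha$. The cost of a cluster $P\subset E$ is
\[
f_\alpha(P)=\min_{c\in\RR^2}\sum_{x_i\in P}w_iD(x_i,c).
\]

\begin{definition}[$K$-$\alpha$-Free2dPF]
Given a weighted 2d PF and $K\in\ii1N$, the problem $K$-$\alpha$-Free2dPF is
\begin{equation}\label{defOpt}
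\OPT=\min_{c_1,\dots,c_K\in\RR^2}\ \sum_{i=1}^N w_i\min_{l\in\ii1K}D(x_i,c_l).
\end{equation}
\end{definition}

Equivalently, $\OPT$ is the minimum of $\sum_P f_\alpha(P)$ over the partitions of $E$ into $K$ nonempty clusters. Projecting a center onto the convex hull of $E$ increases none of its distances to $E$, so the minima are attained in this hull. An \emph{interval clustering} is a partition into $K$ intervals, with one center for each.

In complexity statements, $\alpha$ is a fixed rational number and $K$ is part of the input. Coordinates and weights are integers written in binary, $W=\sum_iw_i$, and $L$ is the input length. The decision version asks whether $\OPT$ is at most a given rational. A solution has \emph{accuracy} $\varepsilon\in(0,1/2)$ if it costs at most $(1+\varepsilon)\OPT$. An accuracy parameter is natural here, since in the plane even one optimal center for $\alpha=1$ cannot in general be expressed by radicals \cite{Bajaj}.

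\section{State-of-the-art}

\subsection{Clustering with free centers}

For general planar sets, the continuous k-median and k-means problems are NP-hard \cite{MS,MNV}. Cohen-Addad et al. \cite{Bane} solve planar k-median with a finite set of candidate centers in $N^{O(\sqrt K)}$ time. Under the Exponential Time Hypothesis (ETH), they prove a matching lower bound for the variant with penalties. Exact algorithms with free centers in low dimension are developed in \cite{Exact,Blessing}. None of these lower bounds concerns a PF.

On a line, Voronoi cells are intervals and DP applies for every exponent \cite{NN}. Faster algorithms are known for $\alpha=1$ and $\alpha=2$ \cite{Gronlund,ChiLian}.

\subsection{Clustering in Pareto fronts}

The closest works are \cite{DNT,DNTcenter,DNTmeans}; see also \cite{Cabello} for faster p-center algorithms. The interval property of \cite{DNT} holds for all local minima, because the bisector of two points of the front separates a prefix from a suffix. The bisector of two free centers may cross the front many times, so this argument does not extend. The case $\alpha=2$ of Theorem~\ref{thInterval} is the property needed in \cite{DNTmeans}. We know of no published polynomial algorithm for the Euclidean multi-source Weber problem on a 2d PF, and of no published hardness result for (\ref{defOpt}).

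\subsection{Tools taken from earlier work}

Section 4 uses the pooling of adjacent violators from isotonic regression \cite{Ayer}, and the quadratic majorization behind Weiszfeld's method \cite{Weiszfeld}. Section 6 starts from Marx's grid tiling formulation of the clique problem \cite{Marx,Cygan} and from the classical two-page layout of a grid \cite{CLR}. It prescribes Voronoi adjacencies by a lifting argument in the spirit of \cite{ES}.

We use the following facts on deciding whether a graph with $\nu$ vertices has a clique of size $q$. This problem is NP-hard, it is W[1]-hard for the parameter $q$, and under ETH it has no $f(q)\nu^{o(q)}$ algorithm for any computable $f$ \cite{Chen,Cygan}.

\section{Intermediate results: interval clustering for $\alpha\leqslant2$}

\subsection{Two clusters and squared distances}

Let $x_1,\dots,x_m$ be a PF with $m\geqslant 2$ and positive real weights. After scaling and translating, $\sum_iw_i=1$ and $\sum_iw_ix_i=0$. For $S\subset\ii1m$, define
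\[
w(S)=\sum_{i\in S}w_i,\qquad I(S)=-\sum_{i\in S}w_ix_i,\qquad
\pi(S)=\sum_{i<j,\ i\in S,\ j\notin S}w_iw_j.
\]
For $\alpha=2$ the optimal center of a cluster is its centroid. The partition into a proper nonempty subset $S$ and its complement therefore costs
\begin{equation}\label{gain}
\sum_iw_i\|x_i\|^2-\frac{\|I(S)\|^2}{w(S)(1-w(S))}.
\end{equation}
For $j\in\ii0m$, let $t_j=w(\ii1j)$ and $I_j=I(\ii1j)$. Both coordinates of $I_j$ are nonnegative. Let $V$ be the largest value of the fraction in (\ref{gain}) over the proper nonempty prefixes. Then
\begin{equation}\label{prefix}
\|I_j\|\leqslant\sqrt{V\,t_j(1-t_j)}\qquad\mbox{for all } j\in\ii0m.
\end{equation}

\begin{lemma}\label{pool}
If $S$ is not a prefix, there is a vector $P$ with nonnegative coordinates such that $I(S)<P$ in each coordinate and $\|P\|^2\leqslant V\pi(S)$.
\end{lemma}

\pf Given a partition of $\ii1m$ into consecutive blocks, let $\sigma_i$ be the proportion of the weight of the block of $i$ that belongs to $S$, and let $P=-\sum_iw_i\sigma_ix_i$. Start from singletons, for which $P=I(S)$. As long as a block of proportion $\sigma'$ is followed by a block of proportion $\sigma''>\sigma'$, merge the two. If they have weights $w',w''$ and centroids $\bar x',\bar x''$, this adds to $P$ the vector
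\[
(\sigma''-\sigma')\,\frac{w'w''}{w'+w''}\,(\bar x''-\bar x'),
\]
whose coordinates are positive. At least one merge occurs, since $S$ is not a prefix. At the end, $I(S)<P$ and $\sigma_1\geqslant\dots\geqslant\sigma_m$.

Let $J\in\ii0m$ be a random index with $\Pr(J\geqslant i)=\sigma_i$ for $i\in\ii1m$. It is always $0$ or the last index of a block. We have $P=\EE\,I_J$. Hence $P\geqslant0$, and (\ref{prefix}) gives
\begin{equation}\label{boundP}
\|P\|\leqslant\sqrt V\ \EE\sqrt{t_J(1-t_J)}.
\end{equation}
Let $J'$ be an independent copy of $J$, and let $\sum'$ run over the pairs $i<j$ lying in different blocks. Discarding the other pairs from $\pi(S)$ yields
\[
\pi(S)\geqslant{\sum}'w_iw_j\,\sigma_i(1-\sigma_j)=\EE\,{\sum}'w_iw_j\,\mathbf 1[i\leqslant J,\ j>J'].
\]
The cuts after $J$ and $J'$ divide $\ii1m$ into three unions of blocks, possibly empty. Denote their weights by $a,b,c$ from left to right. The last sum equals $ac$ if $J\leqslant J'$, and it is at least $ab+ac+bc$ if $J\geqslant J'$. Since $J$ and $J'$ are exchangeable, the inequality of arithmetic and geometric means gives
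\[
\pi(S)\geqslant\EE\,\frac{a(b+c)+(a+b)c}{2}\geqslant\EE\sqrt{a(b+c)\,(a+b)c}
=\Big(\EE\sqrt{t_J(1-t_J)}\Big)^2 .
\]
With (\ref{boundP}), this proves the lemma. \epf

\begin{prop}\label{squares}
For $\alpha=2$ and nonnegative real weights, some interval clustering is optimal.
\end{prop}

\pf Suppose first that the weights are positive. Take two clusters $S,T$ of an optimal partition, and use the above notation for the front $S\cup T$. Assume that neither is a prefix of this front. Lemma~\ref{pool} gives vectors $P$ for $S$ and $P'$ for $T$. Since $I(T)=-I(S)$, we have $-P'<I(S)<P$ in each coordinate. Hence
\[
\|I(S)\|^2<\|P\|^2+\|P'\|^2\leqslant V\big(\pi(S)+\pi(T)\big)=V\,w(S)\,w(T).
\]
By (\ref{gain}), splitting $S\cup T$ at the best prefix is strictly cheaper, a contradiction. So of any two clusters one precedes the other, and all clusters are intervals.

The optimum and the optimum over interval clusterings are both continuous in the weights. Their equality thus extends to nonnegative weights. \epf

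\subsection{Concave functions of the squared distance}

\begin{theorem}\label{thInterval}
Let $E$ be a 2d PF, $K\in\ii1N$, and let $\varphi_1,\dots,\varphi_N:[0,\infty)\to\RR$ be continuous, concave and nondecreasing. The minimum of $\sum_i\varphi_i(\min_l\|x_i-c_l\|^2)$ over $K$ free centers is attained by an interval clustering. In particular, $K$-$\alpha$-Free2dPF has an optimal interval clustering for every $\alpha\in(0,2]$.
\end{theorem}

\pf Let $d_i$ be the squared distance from $x_i$ to its center in an optimal solution, and let $\eta>0$. Let $g_i\geqslant0$ be a supergradient of $\varphi_i$ at $d_i+\eta$. For all $d\geqslant0$,
\[
\varphi_i(d)\leqslant\varphi_i(d_i+\eta)+g_i(d-d_i).
\]
Proposition~\ref{squares}, applied with the weights $g_i$, gives an interval clustering whose squared distances $d_i'$ satisfy $\sum_ig_id_i'\leqslant\sum_ig_id_i$. Its cost $\sum_i\varphi_i(d_i')$ is thus at most $\sum_i\varphi_i(d_i+\eta)$. A best interval clustering exists by compactness, and letting $\eta\to0$ shows that it is optimal. For the last assertion, take $\varphi_i(d)=w_id^{\alpha/2}$. \epf

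\noindent\textbf{Remark}: The dimension plays no role in this section. Theorem~\ref{thInterval} holds for any sequence of $\RR^d$ that is strictly monotone in each coordinate.

\section{Dynamic Programming algorithm and complexity for $1\leqslant\alpha\leqslant2$}

By Theorem~\ref{thInterval}, the Bellman equations used for medoids in \cite{DNT} remain exact with free centers. Only the cost of an interval changes. This gives Algorithm 1.

\begin{figure}[ht]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: $K$-$\alpha$-Free2dPF for $1\leqslant\alpha\leqslant2$}\\
\hline
\textbf{Input:} a weighted 2d PF, the number of clusters $K$, the accuracy $\varepsilon$\\
\quad sort the front; set $M_{0,0}=0$ and all other $M_{l,j}=+\infty$\\
\quad \textbf{for} $j=1$ to $N$\\
\qquad for each $i\in\ii1j$, find a center for $\CC_{i,j}$ of cost $\tilde f_i\leqslant(1+\varepsilon)f_\alpha(\CC_{i,j})$\\
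\qquad for each $l\in\ii1K$, set $M_{l,j}=\min_{i\in\ii1j}(M_{l-1,i-1}+\tilde f_i)$; store the best $i$ and its center\\
\quad \textbf{end for}\\
\textbf{return} the intervals and centers obtained by backtracking from $M_{K,N}$\\
\hline
\end{tabular}
\end{figure}

\begin{theorem}\label{thAlgo}
Let $\alpha\in[1,2]$ be rational. Algorithm 1 solves $K$-$\alpha$-Free2dPF to accuracy $\varepsilon$ with $O(N^3\log(W/\varepsilon))$ arithmetic operations and root extractions, storing $O(KN)$ numbers. In the Turing model, accuracy $\varepsilon$ is reached in time polynomial in $L$ and $\log(1/\varepsilon)$. For $\alpha=2$, an exact optimum is found in polynomial time.
\end{theorem}

\pf The output costs at most $1+\varepsilon$ times the best interval clustering, which costs $\OPT$ by Theorem~\ref{thInterval}. The recursion takes $O(KN^2)$ operations, so it remains to find the centers.

Singletons cost $0$. For $i<j$, let $\Delta=\|x_i-x_j\|$. The disk with diameter $[x_i,x_j]$ contains $\CC_{i,j}$, and thus an optimal center. The cost is a convex function of the center. On this disk it lies between $(\Delta/2)^\alpha$ and $W\Delta^\alpha$. In the plane, the error of the ellipsoid method after $s$ steps is at most $2^{-\Omega(s)}$ times the range of the function on the initial disk. So $O(\log(W/\varepsilon))$ steps suffice. Each evaluates the cost and a subgradient with $O(N)$ operations. The finite precision version of the method \cite{GLS} gives the bound in the Turing model. For $\alpha=2$, the centroids and their costs are rational and are computed exactly. \epf

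\section{Construction of hard fronts for $\alpha>2$}

In this section $\alpha>2$ is fixed. The front has two kinds of points. Heavy points, the \emph{skeleton}, hold the $K$ centers near prescribed positions. Light points, the \emph{probes}, lie almost on the boundary between two Voronoi cells. A probe slightly attracts the center that serves it, which changes the cost of the other probes of this center. These interactions will reproduce the following problem.

\subsection{A labeling problem on two pages}

Two edges $\{j,l\}$ and $\{j',l'\}$ on the vertex set $\ii1k$ \emph{cross} if $j<j'<l<l'$, up to renaming. A \emph{page} is a set of pairwise non-crossing edges. An instance of the labeling problem consists of two disjoint pages $\mathcal E^+,\mathcal E^-$, an integer $n$, and functions $\theta_j:\ii0n\to\mathbb Z$ for $j\in\ii1k$. The objective is to minimize
\begin{equation}\label{labeling}
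\Theta(v)=\sum_{j=1}^k\theta_j(v_j)+2\sum_{\{j,l\}\in\mathcal E^+\cup\mathcal E^-}v_jv_l,\qquad v\in\ii0n^k.
\end{equation}

\begin{lemma}\label{clique}
Given a graph with $\nu$ vertices and $q\in\ii2\nu$, one can construct in polynomial time an instance with $k\leqslant3q^2$, $n=\nu^4$ and $|\theta_j|=O(n^2)$, such that $\min\Theta=0$ if the graph has a clique of size $q$, and $\min\Theta\geqslant1$ otherwise.
\end{lemma}

\pf Each cell $(a,b)$ of a $q\times q$ grid chooses an ordered pair of vertices of the graph, equal if $a=b$ and adjacent otherwise. Neighbors in a row must agree on the first vertex, and neighbors in a column on the second. Such a choice exists exactly when there is a clique of size $q$.

Number the pairs from $0$ to $\nu^2-1$, and color the grid as a chessboard. Create a variable for each cell. Its allowed labels are $t$ for a black cell and $\nu^2t$ for a white cell, where $t$ ranges over the pairs that the cell may choose. Create also a \emph{link} variable for every two neighboring cells. Its allowed labels are $n-t-\nu^2t'$, where $t$ and $t'$ are compatible choices of the black and the white cell.

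Let $\Theta$ be the number of variables whose label is not allowed, plus one term $(v_x+v_y+v_z-n)^2$ for each link $z$ between cells $x,y$. The number $t+\nu^2t'$ determines $t$ and $t'$. So the nonnegative integer $\Theta$ can vanish exactly when a clique exists. Expanding the squares gives the form (\ref{labeling}), where the edges form one triangle $xyz$ per link. These triangles share no edge.

It remains to order the variables. List the cells row by row, reversing the direction at each row. After each cell, insert its link to the next row and then its link to the next cell of the same row, when these exist. For each $a\in\ii0{q-1}$, form a group with the triangles between rows $a$ and $a+1$ and the triangles inside row $a+1$. Triangles of the first kind are nested, because the two rows run in opposite directions. A triangle of the second kind spans two consecutive cells, and its own link is the only vertex of the group between them. So no two edges of a group cross. Groups whose indices have the same parity occupy disjoint ranges of the order. The even groups and the odd groups thus form two pages. \epf

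From now on we fix such an instance, and set
\[
K=2k,\qquad \Lambda=2^kn.
\]
All implied constants depend only on $\alpha$. In particular, ``at least $\Lambda^{-O(1)}$'' means at least $\Lambda^{-C}$ for a constant $C=C(\alpha)$. The construction has a small rational constant $\rho=\rho(\alpha)>0$ and three parameters $R$, $1/\eta$, $1/\delta$. These three are sufficiently large constant powers of $\Lambda$, chosen in this order.

\subsection{The skeleton}

Let $A=(-1,-\rho)$ and $B=(\rho,1)$, and define
\[
f_+(c)=D(A,c)+(1+\rho)D(B,c),\qquad f_-(c)=(1+\rho)D(A,c)+D(B,c).
\]
These functions are strictly convex, and by symmetry they have the same minimum $\gamma$. Their minimizers $u_+,u_-$ lie in the open segment $AB$, with $u_+$ strictly closer to $B$ than $u_-$ is. Near $u_\pm$ the function $f_\pm$ is smooth. Let $H_\pm$ be its Hessian at $u_\pm$, which is positive definite. With $d=(1,1)/\sqrt2$, as $\rho\to0$ we have
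\begin{equation}\label{limits}
u_\pm\to\Big(-\frac12,\frac12\Big),\qquad\gamma\to2^{1-\alpha/2}<1,\qquad
H_\pm\to H_0=\alpha\,2^{2-\alpha/2}\big(\mathrm{Id}+(\alpha-2)dd^T\big).
\end{equation}
The inequality $2^{1-\alpha/2}<1$ is what requires $\alpha>2$.

The skeleton has $K$ levels. Level $i$ has scale $r_i=\rho^i$, and sign $+$ if $i$ is odd and $-$ if $i$ is even. It consists of the two points
\[
r_iA+\tau_i\qquad\mbox{and}\qquad r_iB+\tau_i,
\]
where the translations $\tau_i$ will be chosen later, with $\|\tau_i\|\leqslant\rho r_K$. The weights of these points are $r_i^{-\alpha}$ times the coefficients in $f_\pm$. Serving both from a center $c$ then costs
\[
f_i(c)=f_\pm\big((c-\tau_i)/r_i\big).
\]
This function has minimum $\gamma$ at the \emph{base center} $c_i=r_iu_\pm+\tau_i$, where its Hessian is $H_i=r_i^{-2}H_\pm$. The vertex $j$ of the labeling problem owns the two base centers $c_j^+=c_{2j-1}$ and $c_j^-=c_{2j}$.

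Let $\mu=(1-2\sqrt\rho)^\alpha$. By (\ref{limits}), $\mu>\gamma$ when $\rho$ is small.

\begin{lemma}\label{rigid}
If $K$ centers serve the skeleton at cost less than $K\gamma+(\mu-\gamma)$, they can be numbered so that the $i$-th one is the unique closest center of both points of level $i$.
\end{lemma}

\pf The annuli $\{c:\sqrt\rho\,r_i<\|c\|\leqslant r_i/\sqrt\rho\}$ are disjoint. Let $m_i$ be the number of centers in the $i$-th annulus, and $\Gamma_i$ the cost of level $i$. A center outside this annulus is at distance at least $(1-2\sqrt\rho)r_i$ from each point of level $i$. A point served by such a center pays at least $\mu$.

Call the level \emph{regular} if $m_i=1$ and the center in the annulus is the unique closest center of both points. Then $\Gamma_i\geqslant\gamma$. For any other level, $\Gamma_i+\mu(m_i-1)\geqslant\mu$. Indeed, $\Gamma_i\geqslant2\mu$ if $m_i=0$, $\Gamma_i\geqslant\mu$ if $m_i=1$, and $\Gamma_i\geqslant0$ if $m_i\geqslant2$. Since $\sum_i(m_i-1)\leqslant0$, a single irregular level would give
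\[
\sum_i\Gamma_i\geqslant\sum_i\big(\Gamma_i+\mu(m_i-1)\big)\geqslant(K-1)\gamma+\mu .
\]
So all levels are regular. \epf

\noindent\textbf{Remark}: With two levels and no translation, the skeleton is the weighted PF $r_1A,\ r_2A,\ r_2B,\ r_1B$. By Lemma~\ref{rigid}, its only optimal partition for $K=2$ groups the first point with the last. Theorem~\ref{thInterval} therefore fails for every real $\alpha>2$.

\subsection{Sites on the Voronoi boundaries}

The base centers lie close to two rays, directed by $u_+$ and $u_-$. We now bend these rays slightly. The first one will realize $\mathcal E^+$ by Voronoi boundaries far to the north-east, and the second one will realize $\mathcal E^-$ far to the south-west.

A point $s$ is a \emph{site} for two base centers if it is equidistant from them, and if its squared distance to every other base center is larger by at least $\Lambda^{-O(1)}$. We write
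\[
\nabla D(s,c)=\alpha\|c-s\|^{\alpha-2}(c-s)
\]
for the gradient with respect to $c$.

\begin{lemma}\label{sites}
There are translations $\tau_i$, a site $s_j$ for $c_j^+,c_j^-$ for each vertex $j$, and a site $s_e$ for $c_j^\pm,c_l^\pm$ for each edge $e=\{j,l\}\in\mathcal E^\pm$, with the following properties.
\begin{itemize}
\item[(i)] The sites and the skeleton points form a PF. Their coordinates are bounded by $\Lambda^{O(1)}$, and consecutive points differ by at least $\Lambda^{-O(1)}$ in both coordinates.
\item[(ii)] For an end $j$ of $e\in\mathcal E^\pm$, and with $c_i=c_j^\pm$, the number
\[
\kappa_{e,j}=\nabla D(s_e,c_i)^T\,H_i^{-1}\,\nabla D(s_j,c_i)
\]
is negative if $e\in\mathcal E^+$ and positive if $e\in\mathcal E^-$. Moreover $\Lambda^{-O(1)}\leqslant|\kappa_{e,j}|\leqslant\Lambda^{O(1)}$.
\end{itemize}
\end{lemma}

\pf The closest base centers of a point $s$ are those minimizing
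\[
\Pi(s,c)=\|s-c\|^2-\|s\|^2=\|c\|^2-2\langle s,c\rangle.
\]
We first construct approximate sites $\hat s$, and then correct them. The terms $o(1)$ refer to $\rho\to0$, uniformly in the instance.

\emph{Translations.} Let $\mathbf n_\pm$ be the unit normal to $u_\pm$ that is close to $\pm d$. The vector $u_+-u_-$ is a positive multiple of $d$. So $\langle\mathbf n_+,u_-\rangle$ and $\langle\mathbf n_-,u_+\rangle$ are negative constants.

Fix one of the two signs, and consider the edges of its page. For a vertex $j$, let $i$ be its level of this sign and $\lambda_j=r_i\|u_\pm\|$. The $\lambda_j$ decrease in $(0,1)$, with gaps at least $\Lambda^{-O(1)}$. For $e=\{j,l\}$ let $q_e(\lambda)=(\lambda-\lambda_j)(\lambda-\lambda_l)$. With $M=k^2$, set
\[
h(\lambda)=\sum_{e\in\mathcal E^\pm}\max(q_e(\lambda),0),\qquad
\tau_i=\frac{M\lambda_j^2-h(\lambda_j)}{2R}\,\mathbf n_\pm.
\]
Then $\|\tau_i\|\leqslant M/R$, which is at most $\rho r_K$ for $R$ large.

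\emph{Edge sites.} Give the edges of the page distinct numbers $\iota(e)\in\ii1{M-1}$, and fix one edge $e$. Another edge $e'$ of the page does not cross $e$. So $q_{e'}$ is either nonnegative at both roots of $q_e$, or nonpositive at both. Let $p_e$ be the sum of $\frac{\iota(e)}Mq_e$ and of all the $q_{e'}$, $e'\neq e$, of the first kind. Comparing term by term shows that
\begin{equation}\label{support}
h-p_e\geqslant|q_e|/M,\qquad\mbox{and }h-p_e=0\mbox{ at both roots of }q_e.
\end{equation}
Write $p_e(\lambda)=a_e\lambda^2+b_e\lambda+p_e(0)$. Then $0<a_e\leqslant M-1$ and $|b_e|\leqslant2M$. The $a_e$ are multiples of $1/M$ with distinct fractional parts. Define
\[
\hat s_e=\frac1{M-a_e}\Big(R\,\mathbf n_\pm+\frac{b_e}2\,\frac{u_\pm}{\|u_\pm\|}\Big).
\]
For any base center $c_i=c_j^\pm$ of the same sign, substitution gives
\[
\Pi(\hat s_e,c_i)=\frac{h(\lambda_j)-p_e(\lambda_j)+p_e(0)}{M-a_e}+\|\tau_i\|^2.
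\]
By (\ref{support}), the fraction takes the same value at the two ends of $e$. At any other vertex it is larger by at least $\Lambda^{-O(1)}$, a margin independent of $R$. For a base center $c_i$ of the opposite sign,
\[
\Pi(\hat s_e,c_i)\geqslant\frac{2Rr_i}{M}\,|\langle\mathbf n_\pm,u_\mp\rangle|-O(M).
\]
For $R$ large, this exceeds the previous values by more than $1$.

\emph{Vertex sites.} Ignore the translations for a moment. For $x>0$ and any level $l$,
\[
\Pi(xA,r_lu_\pm)=\big(\tfrac12+o(1)\big)r_l^2-(1+o(1))\,x\,r_l.
\]
Let $i=2j-1$. The values for $l=i$ and $l=i+1$ agree at some $x=(\frac12+o(1))r_i$, and we set $\hat s_j=xA$. Their common value is $-(\frac12+o(1))r_ir_{i+1}$. The value is positive for $l<i$, and at least $-\rho\,r_ir_{i+1}$ for $l>i+1$. The margin is thus at least $r_ir_{i+1}/4$. The translations change all these values by $O(M/R)$.

\emph{Correction.} At each approximate site, the two intended values of $\Pi$ differ by $O(M/R)$. Moving the point horizontally by $t$ changes $\Pi(\cdot,c)$ by $-2t$ times the first coordinate of $c$. The first coordinates of the base centers are bounded by $1$, and differ pairwise by at least $r_K/4$. A horizontal move of length $O(M/(Rr_K))$ therefore makes the two values equal. For $R$ large, it keeps half of the margin. This defines the sites.

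\emph{Property (i).} Up to errors $O(M/(Rr_K))$, the skeleton points and the vertex sites lie on the two half-lines directed by $A$ and $B$. Their distances to each other and to the origin are $\Omega(r_K)$. Both coordinates of $A$ are negative and both coordinates of $B$ are positive, so these points are ordered as required. The site of $e\in\mathcal E^\pm$ is $R\,\mathbf n_\pm/(M-a_e)+O(M)$. Within a page, the coefficients $1/(M-a_e)$ are at least $1/M$ and differ by at least $1/M^3$. As $\mathbf n_\pm$ is close to $\pm d$, for $R$ large the sites of $\mathcal E^-$ come first, those of $\mathcal E^+$ come last, and each family is ordered with gaps at least $1$.

\emph{Property (ii).} For $R$ large, the direction of $c_j^\pm-s_e$ is $\mp d+o(1)$. The direction of $c_j^+-s_j$ is $(0,1)+o(1)$, and that of $c_j^--s_j$ is $(1,0)+o(1)$. By (\ref{limits}), $H_0^{-1}d$ is a positive multiple of $d$. So $d^TH_0^{-1}(0,1)^T=d^TH_0^{-1}(1,0)^T$ is a positive constant, which gives the signs when $\rho$ is small. The bounds follow from $H_i^{-1}=r_i^2H_\pm^{-1}$, from $1\leqslant\|c_j^\pm-s_e\|\leqslant2R$, and from $\|c_j^\pm-s_j\|=(\frac12+o(1))r_{2j-1}$. \epf

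\subsection{The cost of the probes}

For each site $s$, call its two base centers the first and the second, denoted $c'_s$ and $c''_s$. At $s_j$ the first is $c_j^+$. At $s_e$, with $e=\{j,l\}$ and $j<l$, the first is $c_j^\pm$. Let $\beta_s$ be the horizontal derivative of $x\mapsto D(x,c'_s)-D(x,c''_s)$ at $s$. It equals $\alpha\|s-c'_s\|^{\alpha-2}$ times the first coordinate of $c''_s-c'_s$, so $|\beta_s|\geqslant\Lambda^{-O(1)}$.

A \emph{probe} $g$ is specified by a site $s(g)$, a mass $\omega_g\geqslant0$ and an offset $o_g\in\RR$. It is the point
\[
x_g=s(g)+\big(\delta o_g/\beta_{s(g)},\,0\big),\qquad\mbox{with weight }\delta\omega_g.
\]
An \emph{assignment} $\xi$ sends each probe to the first center of its site ($\xi_g=1$) or to the second ($\xi_g=0$). Define
\begin{equation}\label{psi}
F_i(\xi)=\sum_{g\ \mathrm{sent\ to}\ c_i}\omega_g\nabla D(s(g),c_i),\qquad
\Psi(\xi)=\sum_g\xi_g\omega_go_g-\frac12\sum_{i=1}^KF_i(\xi)^TH_i^{-1}F_i(\xi).
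\end{equation}

\begin{lemma}\label{expansion}
Suppose that the number of probes, their masses and the absolute values of their offsets are at most $\Lambda^{O(1)}$. If $1/\delta$ is a large enough power of $\Lambda$, the skeleton and the probes form a weak front, and its optimum (\ref{defOpt}) satisfies
\[
\Big|\OPT-T_0-\delta^2\min_\xi\Psi(\xi)\Big|\leqslant\delta^3\Lambda^{O(1)},\qquad
T_0=K\gamma+\delta\sum_g\omega_gD(x_g,c''_{s(g)}).
\]
The exponent in the error term does not depend on $\delta$.
\end{lemma}

\pf The probes of a site lie on a horizontal line, within $\delta\Lambda^{O(1)}$ of the site. So Lemma~\ref{sites}(i) gives a weak front.

For $z=(z_1,\dots,z_K)\in\RR^{2K}$, let $\Phi_\xi(z)$ be the cost obtained when $c_i+z_i$ serves level $i$ and the probes that $\xi$ sends to $c_i$. We claim that
\begin{equation}\label{exactmin}
\OPT=\min_\xi\min_z\Phi_\xi(z).
\end{equation}
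Each $\Phi_\xi(z)$ is the cost of a clustering, so it is at least $\OPT$. Conversely, the base centers cost at most $K\gamma+\delta\Lambda^{O(1)}$. Lemma~\ref{rigid} thus applies to an optimal solution. Write its centers as $c_i+z_i$ in the numbering of that lemma. Then $\sum_i(f_i(c_i+z_i)-\gamma)\leqslant\delta\Lambda^{O(1)}$. Convexity and the positive definite Hessians give
\[
f_\pm(u)-\gamma=\Omega\big(\min(\|u-u_\pm\|^2,1)\big),
\]
so $\|z\|\leqslant\sqrt\delta\,\Lambda^{O(1)}$. By the margin in the definition of a site, every probe is then served by one of the two centers of its site. This proves (\ref{exactmin}).

Fix $\xi$, and let $H$ be the block diagonal matrix of the $H_i$. Its eigenvalues lie between $\Omega(1)$ and $\Lambda^{O(1)}$. By the definition of $\beta_s$, the difference $D(x_g,c'_{s(g)})-D(x_g,c''_{s(g)})$ is within $\delta^2\Lambda^{O(1)}$ of $\delta o_g$. Hence $\Phi_\xi(0)$ is within $\delta^3\Lambda^{O(1)}$ of $T_0+\delta^2\sum_g\xi_g\omega_go_g$. For $\|z\|\leqslant r_K/4$, Taylor's formula gives
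\[
\Big|\Phi_\xi(z)-\Phi_\xi(0)-\delta F(\xi)^Tz-\tfrac12z^THz\Big|
\leqslant\Lambda^{O(1)}\big(\|z\|^3+\delta\|z\|^2+\delta^2\|z\|\big).
\]
Take a large constant $C$, and then $\delta$ small. On the sphere $\|z\|=\delta\Lambda^C$ the quadratic term dominates, so $\Phi_\xi(z)>\Phi_\xi(0)$. As $\Phi_\xi$ is convex, its minimum lies inside this sphere, where the error is at most $\delta^3\Lambda^{O(1)}$. The minimizer $-\delta H^{-1}F(\xi)$ of $\delta F(\xi)^Tz+\frac12z^THz$ also lies inside, and its value is $-\frac12\delta^2F(\xi)^TH^{-1}F(\xi)$. With (\ref{exactmin}), this proves the lemma. \epf

\subsection{Encoding the labeling problem}

\begin{prop}\label{encode}
There are $\Delta\geqslant\Lambda^{-O(1)}$, an explicit number $T$, and a choice of $O(k^2n^2)$ probes, such that the skeleton and the probes form a weak front with
\[
\big|\OPT-T-\Delta\min\Theta\big|\leqslant\Delta/10.
\]
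All coordinates and weights are bounded by $\Lambda^{O(1)}$.
\end{prop}

\pf Place $n$ probes of mass $1$ at each vertex site $s_j$. Given an assignment, let $v_j\in\ii0n$ be the number of them sent to $c_j^+$. The probes at the edge sites will have masses $\eta\bar\omega_g$, where $0\leqslant\bar\omega_g\leqslant\Lambda^{O(1)}$ does not depend on $\eta$.

Expand the quadratic part of (\ref{psi}) into three kinds of products.
\begin{itemize}
\item Products of two vertex probes contribute $-\sum_jQ_j(v_j)$. Here $Q_j(v)=a_j^+v^2+a_j^-(n-v)^2$, where $a_j^\pm=\frac12\nabla D(s_j,c_i)^TH_i^{-1}\nabla D(s_j,c_i)\geqslant\Lambda^{-O(1)}$ with $c_i=c_j^\pm$.
\item If a probe $g$ of an edge $e$ is sent to the end $j$, its products with the vertex probes contribute $\eta\bar\omega_g\ell_{e,j}(v_j)$. Here $\ell_{e,j}(v)=-\kappa_{e,j}v$ for $e\in\mathcal E^+$, and $\ell_{e,j}(v)=-\kappa_{e,j}(n-v)$ for $e\in\mathcal E^-$. By Lemma~\ref{sites}(ii), this affine function has slope $|\kappa_{e,j}|$ in both cases.
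\item Products of two edge probes contribute at most $\eta^2\Lambda^{O(1)}$ in absolute value.
\end{itemize}
Let $\Psi'$ be $\Psi$ without the third kind. We minimize $\Psi'$ for a fixed vector $v$. The edge probes then choose their centers independently of each other.

\emph{Edge probes.} Let $e=\{j,l\}$ with $j<l$, and let $y=\ell_{e,j}(v_j)-\ell_{e,l}(v_l)$. With its best choice, a probe $g$ of $e$ contributes
\begin{equation}\label{oneprobe}
\eta\bar\omega_g\big(\ell_{e,l}(v_l)+\min(y+o_g,0)\big).
\end{equation}
Let $y_1\leqslant\dots\leqslant y_m$, with $m=(n+1)^2$, be the values of $y$ over all pairs $(v_j,v_l)$, listed with multiplicity. For $g\in\ii2{m-1}$, create a probe with
\[
o_g=-y_g,\qquad\bar\omega_g=\frac{y_{g+1}-y_{g-1}}{|\kappa_{e,j}\kappa_{e,l}|}.
\]
On a segment $[y_t,y_{t+1}]$ of positive length, the function $\sum_g(y_{g+1}-y_{g-1})\min(y-y_g,0)$ has slope $y_m+y_{m-1}-y_t-y_{t+1}$. The chord of $-y^2$ on this segment has slope $-y_t-y_{t+1}$. So at all the points $y_t$, this function equals $-y^2$ plus a fixed affine function of $y$. The coefficient of $v_jv_l$ in $-y^2$ is $2|\kappa_{e,j}\kappa_{e,l}|$. Summing (\ref{oneprobe}) over the probes of $e$ therefore gives
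\[
\eta\big(2v_jv_l+\psi_{e,j}(v_j)+\psi_{e,l}(v_l)\big),
\]
for explicit quadratic polynomials $\psi_{e,j},\psi_{e,l}$. They do not depend on $\eta$, and are bounded by $\Lambda^{O(1)}$ on $\ii0n$.

\emph{Vertex probes.} On $\ii0n$, define
\[
G_j=Q_j+\eta\Big(\theta_j-\sum_{e\ni j}\psi_{e,j}\Big).
\]
Give the $t$-th probe at $s_j$ the offset $G_j(t)-G_j(t-1)$. The second differences of $Q_j$ are at least $\Lambda^{-O(1)}$, so for $\eta$ small these offsets increase with $t$. The smallest sum of $v_j$ of them is then $G_j(v_j)-G_j(0)$.

\emph{Total.} Adding the contributions, the terms $Q_j$ and $\psi_{e,j}$ cancel. The minimum of $\Psi'$ for fixed $v$ is $\eta\Theta(v)-\sum_jG_j(0)$. Choose $\eta$ small enough that also $|\Psi-\Psi'|\leqslant\eta/20$. Then choose $\delta$ so that the error in Lemma~\ref{expansion} is at most $\eta\delta^2/20$. The proposition holds with $\Delta=\eta\delta^2$ and $T=T_0-\delta^2\sum_jG_j(0)$. \epf

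\section{Complexity results for $\alpha>2$}

\begin{theorem}\label{thHard}
Let $\alpha>2$ be a fixed rational number.
\begin{itemize}
\item[(a)] With weights in binary, $K$-$\alpha$-Free2dPF is NP-hard. Unless P $=$ NP, it cannot be solved to accuracy $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.
\item[(b)] With unit weights, $K$-$\alpha$-Free2dPF is W[1]-hard for the parameter $K$. Unless FPT $=$ W[1], it cannot be solved to accuracy $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.
\item[(c)] With unit weights and under ETH, it cannot be decided in time $f(K)L^{o(\sqrt K)}$ for any computable function $f$.
\end{itemize}
\end{theorem}

\pf Given an instance of the clique problem, apply Lemma~\ref{clique} and Proposition~\ref{encode}. We obtain a weak front of $O(k^2n^2)$ points with real data. It remains to make the data integral and the front strict.

All data are bounded by $\Lambda^{O(1)}$, and the centers may be restricted to the convex hull. So changing each coordinate and each weight by at most $\zeta\leqslant1$ changes $\OPT$ by at most $\zeta\Lambda^{O(1)}$. Since $\alpha$ is rational, $\gamma$ and the entries of $u_\pm$ and $H_\pm$ are fixed algebraic numbers. The data and $T$ are obtained from them by a bounded number of layers of sums, products, sorting, rational powers and divisions. All divisors have absolute value at least $\Lambda^{-O(1)}$. They can thus be computed within any fixed power of $1/\Lambda$, in time polynomial in $k$ and $n$.

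Let $Z$ be a large constant power of $\Lambda$ such that $Z^\alpha$ is an integer. Replace each coordinate by a multiple of $1/Z$ within $1/Z$ of it, and add $3i/Z$ to both coordinates of the $i$-th point. Both coordinates now increase by at least $1/Z$ at each step. Replace each weight by a positive multiple of $1/Z$ within $2/Z$ of it. This is the weighted instance.

For the instance with equal weights, replace each point $x$ of weight $w/Z$ by the $w$ points $x+(t,t)/Z'$, $t\in\ii1w$, each of weight $1/Z$. Here $Z'$ is a constant power of $Z$ such that $w/Z'<1/Z$ for all points. The result is a PF of $\Lambda^{O(1)}$ distinct points.

For $Z$ large, the optimum of either instance is within $\Delta/10$ of the original one. Hence
\[
\OPT\leqslant T+\Delta/5\quad\mbox{if there is a clique},\qquad
\OPT\geqslant T+4\Delta/5\quad\mbox{otherwise}.
\]
A rational threshold within $\Delta/10$ of $T+\Delta/2$ separates the two cases. Since $\OPT\leqslant\Lambda^{O(1)}$, so does the cost of a solution of accuracy $\varepsilon$, for some $\varepsilon\geqslant\Lambda^{-O(1)}$. Finally, multiply the weights by $Z$, and the coordinates by $Z$ or $Z'$ respectively. All data become integers, the equal weights become $1$, and all costs are multiplied by a known integer.

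The weighted instance has $O(k^2n^2)$ points, with numbers of $O(k+\log n)$ bits, and $\log(1/\varepsilon)=O(k+\log n)$. The reduction is thus polynomial, which proves (a).

For unit weights, $K\leqslant6q^2$. The construction time, $L$ and $1/\varepsilon$ are all at most $\Lambda^{O(1)}=2^{O(q^2)}\nu^{O(1)}$. This is a parameterized reduction, which proves (b). An algorithm running in time $f(K)L^{o(\sqrt K)}$ would decide the clique problem in time $f'(q)\nu^{o(q)}$ for a computable $f'$, which proves (c). \epf

\section{Conclusion and perspectives}

With medoids, a 2d PF can be clustered in polynomial time for every exponent \cite{DNT}. This paper has shown that with free centers, $\alpha=2$ is both a structural and a computational threshold. Interval clusters are optimal for all weighted fronts exactly when $\alpha\leqslant2$. For rational $\alpha\geqslant1$, accuracy $\varepsilon$ can be reached in time polynomial in $L$ and $\log(1/\varepsilon)$ exactly when $\alpha\leqslant2$. This last statement assumes P $\neq$ NP for weights in binary, and FPT $\neq$ W[1] for unit weights.

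Several questions remain. The skeleton uses weights exponential in $K$, so NP-hardness with unit weights is not proven here, and a quasi-polynomial algorithm is not excluded in that case. The hard fronts are not claimed to be convex or concave, and these subclasses may be easier. For $0<\alpha<1$, Theorem~\ref{thInterval} reduces the problem to $O(N^2)$ problems with one center, but these are non-convex and were not treated. Lastly, the proof of the interval property uses the Euclidean norm, and the threshold for other norms is still to be determined.

\end{document}
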